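# Fuelling monotone plasma models with pellets: A tuned neuromorphic controller generically outperforms sigma-delta modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a tokamak plasma must stay high while remaining below a disruption limit. With a centrifuge injector, the controller can only decide whether to launch a pellet in each of a sequence of equally spaced slots. Jansen, Petri, van Berkel and Heemels asked whether a neuromorphic (NM) controller can do this better than sigma-delta modulation (SDM), and obtained the same error bound for both on a first-order model. We compare the asymptotic peak and trough densities themselves, for constant references. The plant may be any system that is strictly monotone in the pellet history and has summably fading memory, which includes infinite-dimensional and nonlinear transport models. For each rational fuelling rate and each threshold, an open interval of references makes the NM controller attain, from all initial conditions, the lowest peak and the highest trough that any pellet schedule of that rate can have. An SDM loop that subtracts one threshold per pellet generically misses both limits, from all initial conditions and with or without input clipping. With PI feedback this happens at all but countably many references in its operating range. With proportional feedback it happens on an open dense set, and the exceptions can have positive measure. Outside these exceptions, a suitably tuned NM controller strictly improves both peak and trough, at an arbitrarily close fuelling rate.

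## 1 Introduction

Every fuel pellet raises the density of a fusion plasma abruptly, after which transport drains it again. The density therefore moves within a corridor. The top of the corridor determines the distance to a disruption, and the bottom determines the density that can be guaranteed. A good controller makes the corridor as narrow as the injector allows.

Jansen, Petri, van Berkel and Heemels [1] studied two lightweight controllers for this task. Both accumulate the density error and launch a pellet in the first slot at which the accumulator has reached a threshold. The neuromorphic (NM) controller, which builds on [2], then empties the accumulator. Sigma-delta modulation (SDM) subtracts the threshold and keeps the remainder.

For a first-order plant, [1] proves the same ultimate error bound for the NM controller and for two anti-windup versions of SDM. Equal upper bounds do not decide which controller is better. Moreover, the SDM loop at ASDEX Upgrade has integral action, whose analysis is left open in [1, Remark 3].

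This paper compares the two controllers through their actual asymptotic corridors. We assume constant references, no delays, and a pellet preparation time of at most one slot. The plant is only required to be strictly monotone with summably fading memory. The contributions are as follows.

- *The NM controller attains the best possible corridor* (Theorem 1). For each rational fuelling rate and each threshold, this holds on an open interval of references, from all initial conditions and despite small measurement noise. For nonlinear transport chains measured in the fuelled cell, it holds without noise at all but countably many references below saturation.
- *SDM generically does not* (Theorem 2). Its peak is too high and its trough too low at all but countably many operating references under PI feedback, and on an open dense set of them under proportional feedback.
- *A tuned NM controller is then strictly better* (Theorem 3). The gap can be large. With the plant parameters of [1], there is an NM corridor whose trough SDM can match only with at least 46% more ripple, apart from countably many references (Proposition 3).

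The optimal schedules are the evenly spaced, or Sturmian, sequences [3]. Their extremal properties are well known: see Hajek [4], Jenkinson [5] and, for a general convex domination theorem, Bousch [6]. Our corridor bound, Proposition 2, is an elementary relative of these results. They concern schedules, and do not say whether a feedback loop finds them.

Threshold neurons with exponential memory generate such sequences [7], [8], and so do open-loop first-order modulators, with or without leak [9], [10]. Those analyses rest on a one-dimensional return map, which is not available here. In view of [9], Theorem 2 may be unexpected: the modulator spaces pellets perfectly under a constant input, and closing the loop destroys this property. Invariant sets of higher-order open-loop modulators are studied in [11]. Recent results on corridor control [12] and neuro-impulsive control [13] use adjustable impulse sizes and free firing times, neither of which is available in our setting.

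Section 2 fixes notation and Section 3 introduces the plants. Sections 4 and 5 treat the NM controller and SDM, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Time is measured in centrifuge periods, so the launch slots are the integers. Signals are right-continuous, and $f(t^-)$ denotes a left limit. We write $\{y\}$ for the fractional part of $y$ and $\|y\|$ for its distance to $\mathbb Z$. Fractions $p/q$ are in lowest terms.

A *schedule* is a sequence $u\in\{0,1\}^{\mathbb Z}$, where $u_k=1$ denotes a launch in slot $k$. Its integer *counter* $N$ satisfies $N_k-N_{k-1}=u_k$. Closed-loop solutions start at time $0$, and we set $u_k=0$ for $k\le0$. The *history* at slot $k$ is
$$c^k:=(N_k-N_{k-j})_{j\ge1}.$$

The set $\mathcal C$ of all histories is compact under pointwise convergence. We write $c\preceq c'$ if $c_j\le c'_j$ for all $j$, and $c\prec c'$ if in addition $c\ne c'$. With $(Sc)_j:=c_{j+1}-c_1$, we have $c^{k-1}=Sc^k$ and $u_k=c^k_1$.

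A *limit schedule* of $u$ is a pointwise limit of shifts $(u_{k+k_i})_{k\in\mathbb Z}$ with $k_i\to\infty$. The limit schedules form a closed shift-invariant set. Their histories, called *limit histories*, are the accumulation points of $c^k$ as $k\to\infty$. Any number between $\liminf N_k/k$ and $\limsup N_k/k$, inclusive, is called a *rate* of $u$.

The *even schedule* $e^\rho$ of rate $\rho\in[0,1]$ has counter $\lfloor k\rho\rfloor$. Its history at slot $k$ is $c(\rho,\{k\rho\})$, where
$$c(\rho,\theta):=(\lceil j\rho-\theta\rceil)_{j\ge1},\qquad \theta\in[0,1).$$
This history is nonincreasing and right-continuous in $\theta$, and lies between
$$c^-(\rho):=(\lfloor j\rho\rfloor)_{j\ge1}\quad\text{and}\quad c^+(\rho):=(\lceil j\rho\rceil)_{j\ge1}.$$
A schedule *locks onto* $e^\rho$ if it equals a shift of $e^\rho$ from some slot on.

## 3 Models for plasma density with pellet injection

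### 3.1 Monotone plants

**Assumption 1.** There are $\alpha>0$ and a continuous function $P:\mathcal C\times[0,1]\to\mathbb R$ such that, for every initial state and schedule, the density is
$$n(k+s)=P(c^k,s)+w(k+s),\qquad k\in\mathbb Z_{\ge0},\ s\in[0,1),$$
with a bounded transient $w(t)\to0$. Moreover:

- (a) $P(0,s)=0$ and $P(c,0)=P(Sc,1)+\alpha c_1$;
- (b) $c\prec c'$ implies $P(c,s)<P(c',s)$ for all $s$;
- (c) $|P(c,s)-P(c',s)|\le\sum_j\gamma_j|c_j-c'_j|$, where $\gamma_j\ge0$ and $\sum_j j\gamma_j<\infty$.

Item (a) says that a pellet adds $\alpha$ to the density. Item (b) says that more pellets, or more recent ones, leave more particles in the plasma. Item (c) is the fading memory condition. Two families of examples follow.

*Linear transport.* Let
$$n(t)=w(t)+\sum_{k\le t}u_k\,h(t-k),\tag{1}$$
where $h:[0,\infty)\to(0,\infty)$ is continuous, strictly decreasing and integrable, and $w$ is a bounded free response tending to zero. For the volume-averaged density, $h(t)/h(0)$ is the fraction of a pellet that is still confined after time $t$. No particular geometry, deposition profile or model order is required.

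*Nonlinear transport chains.* Let $y_1,\dots,y_d$ be the contents of $d$ nested cells, and let
$$\dot y_i=\Gamma_{i-1}(y_{i-1},y_i)-\Gamma_i(y_i,y_{i+1}),\qquad n=y_1+\dots+y_m,\tag{2}$$
with $\Gamma_0:=0$, $y_{d+1}:=0$ and $1\le m\le d$. A launch adds $\alpha$ to $y_1$. The fluxes $\Gamma_1,\dots,\Gamma_d$ are $C^1$ and satisfy, for some $\kappa\in(0,1]$,
$$\Gamma_i(0,0)=0,\qquad \kappa\le\partial_1\Gamma_i\le1/\kappa,\qquad -1/\kappa\le\partial_2\Gamma_i\le0 .$$

The model $\dot n=-n/\tau$ of [1] belongs to both families.

**Proposition 1.** *The plants (1) and (2) satisfy Assumption 1.*

The proof is in Appendix A. Assumption 1 is in force from now on.

### 3.2 The narrowest corridor

The *corridor* of a solution is $[\underline n,\overline n]$, with trough $\underline n:=\liminf_{t\to\infty}n(t)$ and peak $\overline n:=\limsup_{t\to\infty}n(t)$. Define
$$n^-(\rho):=\min_s P(c^-(\rho),s),\qquad n^+(\rho):=\max_s P(c^+(\rho),s).$$
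Both functions are continuous at irrational $\rho$, because $c^\pm$ are.

**Proposition 2.** *If $\rho\in(0,1)$ is a rate of a schedule, then*
$$\underline n\le n^-(\rho)\qquad\text{and}\qquad \overline n\ge n^+(\rho).\tag{3}$$
*If either inequality is an equality, then $e^\rho$ is a limit schedule.*

The proof is in Appendix B. Since the schedule is arbitrary, (3) applies to every controller, including predictive controllers with a perfect model.

## 4 Neuromorphic controller

### 4.1 Hybrid model

Let $r>0$ be the reference, $x:=r-n$ the error and $\Delta>0$ the threshold. The controller of [1] has a state $\xi\ge0$ and is given by
$$\dot\xi=\max(0,x),\qquad u_k=1\iff\xi(k^-)\ge\Delta,\qquad \xi(k)=(1-u_k)\,\xi(k^-).\tag{4}$$
Thus a tie at the threshold results in a launch.

For a history $c\ne0$, let $\ell(c)$ be its number of zero entries, and put
$$\Xi_r(c):=\sum_{i=0}^{\ell(c)}\int_0^1\max\big(0,r-P(S^ic,s)\big)\,ds .$$
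When $w=0$, this is the value that $\xi$ has reached at the next slot. As a function of $r$, it is continuous, zero at $r=0$, strictly increasing where positive, and unbounded. Hence $\Xi_r(c)=\Delta$ has a unique solution $r=R(c)>0$. Set $R(0):=0$ and, for $\rho\in(0,1)$,
$$r^-(\rho):=R(Sc^+(\rho)),\qquad r^+(\rho):=R(Sc^-(\rho)),\qquad \bar r:=R(c^+(1)).$$

### 4.2 Main analysis

**Theorem 1.** *Consider (4) with any $\Delta>0$, on a plant satisfying Assumption 1.*

1. *The intervals $[r^-(\rho),r^+(\rho)]$, $\rho\in(0,1)$, partition $(0,\bar r)$. They have positive length exactly when $\rho$ is rational. If $r\in[r^-(\rho),r^+(\rho)]$, then every solution satisfies $N_k/k\to\rho$.*

2. *For each rational $\rho\in(0,1)$ there is $r^*\in(r^-(\rho),r^+(\rho)]$ such that, for $r\in(r^-(\rho),r^*)$, every solution locks onto $e^\rho$ and*
$$[\underline n,\overline n]=[n^-(\rho),n^+(\rho)].\tag{5}$$
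*This remains true under measurement noise bounded by $\varepsilon$, provided that $[r-\varepsilon,r+\varepsilon]\subset(r^-(\rho),r^*)$.*

3. *Let the plant be (2) with $m=1$, without noise. For rational $\rho$, locking and (5) hold for all $r\in(r^-(\rho),r^+(\rho))$. For irrational $\rho$, every solution with $r=r^\pm(\rho)$ satisfies (5).*

The proof is in Appendix C. Under item 3, the controller attains the optimal corridor for its fuelling rate at every threshold and all but countably many $r\in(0,\bar r)$, whatever the number of cells and the fluxes. This covers the model of [1], for which (5) gives the exact ultimate bounds.

**Remark 1.** Item 3 does not extend to all monotone plants. In (1), let $h$ be close to $\alpha$ on $[0,3.4]$ and have a sufficiently small exponential tail after $3.6$. For $\Delta=0.1\alpha$ and all $r$ near $1.5\alpha$, the uneven pattern $11001100\ldots$ is then a solution of (4).

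## 5 Sigma-delta modulation

### 5.1 Hybrid model

Fix $\Delta>0$, an integral gain $K\ge0$ and a clipping level $M\in[\Delta,\infty]$. With $\sigma(v):=\min(\max(v,0),M)$ and $\xi(0)\ge0$, the controller is
$$\begin{gathered}\dot z=x,\qquad v=x+Kz,\qquad\dot\xi=\sigma(v),\\ u_k=1\iff\xi(k^-)\ge\Delta,\qquad\xi(k)=\xi(k^-)-\Delta u_k.\end{gathered}\tag{6}$$
The proportional gain is normalised to one. For $K=0$, the choices $M=\infty$ and $M=\Delta$ give the plain and input-clipped modulators of [1]. The case $K>0$ adds the integral action discussed in [1, Remark 3].

For continuous $\psi$, the time average of $\psi(n)$ along $e^\rho$ is
$$\langle\psi(n)\rangle_\rho:=\int_0^1\!\!\int_0^1\psi\big(P(c(\rho,\theta),s)\big)\,ds\,d\theta .$$
For irrational $\rho$ this follows from equidistribution. For $\rho=p/q$ it holds because $c(\rho,\cdot)$ is constant on each interval $[i/q,(i+1)/q)$.

The signals $Kz$ and $\xi$ can stay bounded along $e^\rho$ only if
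$$r=\langle n\rangle_\rho\quad(K>0),\qquad\qquad\langle\sigma(r-n)\rangle_\rho=\rho\Delta\quad(K=0).\tag{7}$$
Appendix D shows that (7) defines a continuous, strictly increasing function $r=r_{\rm SD}(\rho)$ on $(0,1)$. Its image is an open interval $\mathcal R$, which we call the *operating range*.

### 5.2 Main analysis

Call a reference *deficient* if every solution of (6) has a rate in $(0,1)$ and satisfies, for each such rate $\rho$,
$$\underline n<n^-(\rho)\qquad\text{and}\qquad\overline n>n^+(\rho).\tag{8}$$

**Theorem 2.** *Consider (6) on a plant satisfying Assumption 1.*

1. *If $K>0$, then $r_{\rm SD}(\rho)$ is deficient for every irrational $\rho\in(0,1)$. Hence all but countably many $r\in\mathcal R$ are deficient.*

2. *If $K=0$, then the deficient references contain an open dense subset of $\mathcal R$.*

3. *For each rational $\rho\in(0,1)$ there is $\delta>0$, depending only on $\rho$ and the plant, with the following property. For all $\Delta,K,M$ and all $r\ne r_{\rm SD}(\rho)$, no solution has its corridor inside $[n^-(\rho)-\delta,\,n^+(\rho)+\delta]$.*

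The proof is in Appendix D. The mechanism is that SDM never forgets accumulated error. To realise a rate slightly above a rational one, it must occasionally advance its pattern. The resulting rise in density slows the accumulator, and the advance cannot be sustained one period later. The reset in (4) discards this memory.

### 5.3 Comparing the two controllers

**Theorem 3.** *Let $r$ be a deficient reference for (6), as provided by Theorem 2. Take any SDM solution, any of its rates $\rho\in(0,1)$, any NM threshold and any $\varepsilon>0$. Then there is an open interval of NM references for which every NM solution has*

- *a strictly lower peak than the SDM solution,*
- *a strictly higher trough than the SDM solution, and*
- *a fuelling rate within $\varepsilon$ of $\rho$.*

*For the plants (2) with $m=1$, some NM reference gives both strict improvements at exactly the rate $\rho$.*

*Proof.* If $\rho$ is rational, combine (8) with items 1 and 2 of Theorem 1. If $\rho$ is irrational, then $n^\pm$ are continuous at $\rho$. Hence (8) persists when $\rho$ is replaced by a sufficiently close rational number, to which we apply the same items. The last claim follows from item 3. ∎

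For the first-order plant we can quantify the gap. We can also show that "open dense" in Theorem 2 cannot be replaced by "almost every" when $K=0$.

**Proposition 3.** *Let the plant be $\dot n=-n/\tau$, with jumps of size $\alpha$.*

1. *For any $\Delta,K,M$ and all but countably many $r\in\mathcal R$, every solution of (6) satisfies*
$$\overline n\ge\alpha+e^{1/\tau}\,\underline n.\tag{9}$$

2. *If $K=0$ and $\Delta$ is large enough, then for a set of $r\in\mathcal R$ of positive measure, some solution of (6) follows an even schedule.*

The proof is in Appendix E.

As an example, take the confinement time of 0.1 s and the 70 Hz centrifuge of [1], so that $\tau=7$. At rate $1/2$, the NM controller has trough $\alpha/(e^{2/7}-1)\approx3.02\alpha$ and peak $\approx4.02\alpha$. It holds this corridor on an interval of references that tends to approximately $(3.02\alpha,3.49\alpha)$ as $\Delta\to0$.

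By (9), an SDM solution whose trough is at least as high has a peak above $4.48\alpha$ and a ripple $\overline n-\underline n$ above $1.46\alpha$. This holds for every choice of gains, except at countably many references in $\mathcal R$.

**Remark 2.** A third modulator in [1] subtracts $\lfloor\xi/\Delta\rfloor\Delta$ at a launch. Along a solution with $\limsup x<\Delta$, it eventually coincides with (6) for $K=0$ and $M=\infty$, so the results above apply to that solution. For its other solutions we claim only the non-strict bound (3).

## 6 Conclusion

On monotone plants with fading memory, the reset rule determines whether the narrowest density corridor can be held robustly. Resetting to zero attains that corridor at every rational rate, on an open set of references. Subtracting the threshold generically misses it at both ends, and with integral action it misses it at all but countably many operating references. In this sense, the question raised in [1] has an affirmative answer.

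The comparison concerns steady-state peak and trough, and it allows the NM reference to be tuned. Integral action retains its usual benefit of removing a mean offset without such tuning. Delays, longer preparation times and non-monotone outputs, such as the core density after shallow deposition, are not covered.

## Appendix A. Proof of Proposition 1

For (1), summation by parts gives
$$P(c,s)=\sum_{j\ge1}c_j\big(h(j-1+s)-h(j+s)\big).$$
Assumption 1 follows with $\alpha=h(0)$ and $\gamma_j=h(j-1)-h(j+1)$.

For (2), let $y,y'$ be two solutions and put $\eta:=y-y'$. The difference of their $i$-th fluxes is $A_i\eta_i-B_i\eta_{i+1}$, with piecewise continuous $A_i(t)\in[\kappa,1/\kappa]$ and $B_i(t)\in[0,1/\kappa]$. We set $B_0=B_d=0$.

Let $\beta:=2/\kappa^2$ and $W:=\sum_i(\beta^i+\dots+\beta^d)|\eta_i|$. Between slots, almost everywhere,
$$\dot W\le-\sum_i(A_i\beta^i-B_{i-1}\beta^{i-1})|\eta_i|\le-\frac\kappa2\sum_i\beta^i|\eta_i| .$$
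Thus solutions with the same schedule approach each other at a uniform exponential rate. Comparison with the unfuelled solution $y'=0$ shows that they are bounded. Each schedule on $\mathbb Z$ therefore has a unique bounded response, which attracts all others. This response defines $P$, and (a) holds.

Now let the schedules differ. Put $D(t):=N_{\lfloor t\rfloor}-N'_{\lfloor t\rfloor}$ and $\zeta_i:=\alpha D-\eta_1-\dots-\eta_i$. The functions $\zeta_1,\dots,\zeta_d$ do not jump, and
$$\dot\zeta_i=A_i(\zeta_{i-1}-\zeta_i)+B_i(\zeta_{i+1}-\zeta_i),\qquad\zeta_0=\alpha D.\tag{A.1}$$
By the estimate on $W$, the transition matrix $\Phi(s,t)$ of (A.1) decays at a uniform exponential rate. Its first column is strictly positive for $s>t$, because the system is cooperative and $A_i\ge\kappa$.

Take two bounded responses with histories $c,c'$ at slot $0$, and normalise $N_0=N'_0$. Then $D=c'_j-c_j$ on $[-j,1-j)$, and $\zeta$ grows at most linearly in the past. Variation of constants yields
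$$P(c,s)-P(c',s)=-\zeta_m(s)=\alpha\sum_{j\ge1}(c_j-c'_j)\int_{-j}^{1-j}\Phi_{m1}(s,t)A_1(t)\,dt .$$
This proves (b) and (c). Since $P$ is continuous in $s$, (c) also gives joint continuity. ∎

## Appendix B. Proof of Proposition 2, and a locking lemma

**Lemma 1.** *Let $\rho\in(0,1)$. If $\limsup N_k/k\ge\rho$, then some limit history satisfies $c\succeq c^+(\rho)$. If $\liminf N_k/k\le\rho$, then some limit history satisfies $c\preceq c^-(\rho)$.*

*Proof.* Suppose that no limit history satisfies $c\succeq c^+(\rho)$. The open sets $\{c:c_j<j\rho\}$ then cover the compact set of limit histories, so those with $j\le J$ suffice for some $J$. Hence every large $k$ has some $j\le J$ with
$$N_k-N_{k-j}\le j\rho',\qquad\text{where }\rho':=\max_{i\le J}\frac{\lceil i\rho\rceil-1}{i}<\rho .$$
Stepping backwards repeatedly gives $N_k\le k\rho'+O(1)$. This proves the first claim, and the second is symmetric. ∎

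*Proof of Proposition 2.* The peak and trough are the maximum and minimum of $P(c,s)$ over all limit histories $c$ and all $s\in[0,1]$. So (3) follows from Lemma 1 and (b).

In the case of equality, (b) forces $c^+(\rho)$ or $c^-(\rho)$ itself to be a limit history. Some limit schedule then has counter $\lfloor k\rho\rfloor$ for all $k\le0$, or $\lceil k\rho\rceil$ for all $k\le0$. In either case, a shift of it agrees with $e^\rho$ on a left half-line. Choose $k_i\to-\infty$ with $\{k_i\rho\}\to0$. Since
$$\lfloor(k+k_i)\rho\rfloor-\lfloor k_i\rho\rfloor\to\lfloor k\rho\rfloor\quad\text{for every }k,$$
$e^\rho$ is a limit schedule. ∎

Now fix $\rho=p/q\in(0,1)$ and omit the argument $\rho$. The histories
$$c^{++}:=(\lfloor j\rho\rfloor+1)_{j\ge1},\qquad c^{--}:=(\lceil j\rho\rceil-1)_{j\ge1}$$
satisfy $c^{--}\prec c^-$, $c^+\prec c^{++}$, $Sc^{++}=Sc^-$ and $Sc^{--}=Sc^+$. Define the compact sets
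$$\mathcal K^+:=\{c\succeq c^+:\ c_j>c_j^+\text{ for some }j\le q\},\qquad\mathcal K^-:=\{c\preceq c^{--}\}.$$
Every $c\succeq c^{++}$ lies in $\mathcal K^+$. For any schedule, put $E_k:=qN_k-pk$.

**Lemma 2.** *Suppose that no limit history of $u$ satisfies $c\succeq c^{++}$ or $c\preceq c^{--}$.*

1. *On each limit schedule, $E$ is bounded. If its values on a left half-line lie among $q$ consecutive integers, then that schedule is a shift of $e^\rho$.*
2. *If all limit schedules are shifts of $e^\rho$, then $u$ locks onto $e^\rho$. This is the case whenever no limit history lies in $\mathcal K^+$.*

*Proof.* By compactness, there is $J$ such that each limit history has indices $j,j'\le J$ with $c_j\le j\rho$ and $c_{j'}\ge j'\rho$. On a limit schedule, this means that
$$\min_{1\le j\le J}E_{k-j}\le E_k\le\max_{1\le j\le J}E_{k-j}\qquad(k\in\mathbb Z).\tag{B.1}$$
The maximum in (B.1) is therefore nonincreasing in $k$, and the minimum is nondecreasing. They differ by at most $qJ$, so both are bounded on $\mathbb Z$.

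If $b-q<E_k\le b$ on a left half-line, for an integer $b$, then (B.1) extends this to all $k$. It follows that $N_k=\lfloor(pk+b)/q\rfloor$, which is the counter of a shift of $e^\rho$. This proves item 1.

If all limit schedules are $q$-periodic, then $u_{k+q}=u_k$ for all large $k$. Hence $u$ eventually equals one of them, which proves the first part of item 2.

Finally, suppose that $\mathcal K^+$ is avoided. On a limit schedule, choose $k$ where the bounded integer sequence $E$ is maximal. Then $c^k\succeq c^+$, and so $c^k_j=\lceil j\rho\rceil$ for all $j\le q$. This gives $E_k-q<E_{k-j}\le E_k$ for $j\le q$, as well as $E_{k-q}=E_k$. Repeat the argument at $k-q,k-2q,\dots$ and apply item 1. ∎

## Appendix C. Proof of Theorem 1

**Lemma 3.** *The function $R$ is continuous, and $c\prec c'$ implies $R(c)<R(c')$. Under measurement noise bounded by $\varepsilon\in[0,r)$, every limit history of (4) satisfies*
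$$c_1=1\ \Rightarrow\ R(Sc)\le r+\varepsilon,\qquad\quad c_1=0\ \Rightarrow\ R(Sc)\ge r-\varepsilon.\tag{C.1}$$

*Proof.* Near any $c\ne0$, the function $\ell$ is constant, so $R$ is continuous there. Given $r>0$, choose $J$ such that $P(c,s)<r/2$ whenever $\ell(c)\ge J$. Then $\Xi_r(c)\ge(\ell(c)-J)r/2$, which gives continuity at $0$.

Let $0\ne c\prec c'$. Then $\ell(c)\ge\ell(c')$, and $S^ic\prec S^ic'$ for $i\le\ell(c')$. At $r=R(c')$, property (b) gives $\Xi_r(c)>\Xi_r(c')=\Delta$. Hence $R(c)<R(c')$. The case $c=0$ is immediate.

Launches never cease, since otherwise $n\to0$ and $\xi\to\infty$. Therefore, for every $\varepsilon'>\varepsilon$ and all large $k$,
$$\Xi_{r-\varepsilon'}(c^{k-1})\le\xi(k^-)\le\Xi_{r+\varepsilon'}(c^{k-1}).$$
The launch rule and the continuity of $R$ now give (C.1). ∎

**Item 1.** We have
$$(Sc^-(\rho))_j=\lfloor(j+1)\rho\rfloor,\qquad(Sc^+(\rho))_j=\lceil(j+1)\rho\rceil-1 .$$
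By Lemma 3, $r^+$ is strictly increasing and right-continuous, with left limit $r^-$. It jumps exactly at the rationals, and its limits at $0$ and $1$ are $0$ and $\bar r$. This gives the partition.

Let $r\in[r^-(\rho),r^+(\rho)]$ and $\rho<\rho'<1$. A limit history $c\succeq c^+(\rho')$ would have $c_1=1$ and $R(Sc)\ge r^-(\rho')>r$, contrary to (C.1). By Lemma 1, $\limsup N_k/k<\rho'$. Symmetrically, $\liminf N_k/k>\rho'$ whenever $0<\rho'<\rho$.

**Item 2.** Put
$$r^*:=\min_{c\in\mathcal K^+}R(Sc).$$
Every $c\in\mathcal K^+$ has $c_1=1$ and $Sc\succ Sc^+$, so $r^*>r^-(\rho)$. Since $c^{++}\in\mathcal K^+$, we also have $r^*\le r^+(\rho)$. Every $c\in\mathcal K^-$ has $c_1=0$ and $R(Sc)\le r^-(\rho)$.

Thus (C.1) excludes both $\mathcal K^+$ and $\mathcal K^-$, and Lemma 2 gives locking. All limit histories then lie between $c^-$ and $c^+$. Together with (3), this yields (5).

**Item 3.** We count sign changes, as in Smillie's theory of tridiagonal systems [14]. The additional ingredient is that the reset forces this count to drop.

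Fix $j\ge1$ and $b\in\mathbb Z$. We claim that $D_k:=c_j^k-b$ changes sign at most $d$ times for $k\ge j$, where zeros are ignored.

Compare the solution with its own copy delayed by $j$ slots, denoted by primes and given the counter $N'_k:=N_{k-j}+b$. Both satisfy (2) and (4) for $t\ge j$. So (A.1) holds with $D(t)=D_{\lfloor t\rfloor}$.

Since $|D_k-D_{k-1}|\le1$, a change from positive to negative has the form
$$D_{k_1-1}=1,\qquad D=0\text{ on }[k_1,k_2),\qquad D_{k_2}=-1 .$$
Only the primed copy launches at $k_1$ and at $k_2$. Between these slots, the two copies launch together. Let $l\in[k_1,k_2)$ be the last primed launch before $k_2$. Because of the reset,
$$\int_l^{k_2}\max(0,r-n')\,dt=\xi'(k_2^-)\ge\Delta>\xi(k_2^-)\ge\int_l^{k_2}\max(0,r-n)\,dt .$$
Hence $\zeta_1=n'-n<0$ at some time in $[k_1,k_2)$. Mark one such time. Symmetrically, for each change from negative to positive, mark a time in the intervening zero interval at which $\zeta_1>0$.

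Let $\omega(t)\in\{-1,1\}$ switch exactly at the marked times and satisfy $\omega D\ge0$. Let $\nu(t)\in\{0,\dots,d\}$ be the number of sign changes in $(\omega,\zeta_1,\dots,\zeta_d)$. At each marked time, $\nu$ drops by one.

Between marked times, $\nu$ does not increase. Indeed, by Euler splitting, the flow of (A.1) is a limit of compositions of steps
$$\zeta_i\leftarrow(1-\lambda)\zeta_i+\lambda\zeta_{i\pm1},\qquad0\le\lambda<1,$$
in which $\zeta_0$ is a nonnegative multiple of $\omega$. Replacing an entry by a nonnegative combination of itself and a neighbour does not increase the number of sign changes. Neither does passing to a limit. There are thus at most $d$ marked times, which proves the claim.

It follows that $c_j^k-b$ is eventually nonnegative or eventually nonpositive. By item 1, its average is $j\rho-b$. Therefore every limit history satisfies
$$\lfloor j\rho\rfloor\le c_j\le\lceil j\rho\rceil\qquad\text{whenever }j\rho\notin\mathbb Z.\tag{C.2}$$
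For irrational $\rho$, (C.2) and (3) give (5).

Let $\rho=p/q$ and $r^-(\rho)<r<r^+(\rho)$. By (C.1), the hypothesis of Lemma 2 holds. On each limit schedule, $E$ is therefore bounded, and $E_k-E_{k-q}=q(c_q^k-p)$ does not change sign. This integer difference must then vanish on a left half-line.

On that half-line $E$ is $q$-periodic, and (C.2) gives $|E_k-E_{k-j}|<q$ for $0<j<q$. Its values there lie among $q$ consecutive integers. Lemma 2 gives locking, and (5) follows as before. ∎

## Appendix D. Proof of Theorem 2

### The balance equation

**Lemma 4.** *Let $v$ be continuous except for downward jumps at integers. If the time average of $\sigma(v)$ lies in $(0,M)$, then $0<v<M$ on some time interval of positive length.*

*Proof.* There is a time at which $v<M$, and a later time at which $v>0$. As $v$ cannot jump upwards, it takes a value in $(0,M)$ at or between these times. Right-continuity gives the interval. ∎

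By dominated convergence, the averages in (7) are jointly continuous in $(\rho,r)$. For $K>0$, property (b) shows that $r_{\rm SD}(\rho)=\langle n\rangle_\rho$ is strictly increasing.

For $K=0$, consider $G(\rho,r):=\langle\sigma(r-n)\rangle_\rho-\rho\Delta$. It is strictly decreasing in $\rho$ and nondecreasing in $r$. For $\rho\in(0,1)$, it is negative at $r=0$ and positive for large $r$. At a zero of $G$, Lemma 4 and right-continuity in $\theta$ show that $0<r-P(c(\rho,\theta),s)<M$ on a set of positive measure. So $G(\rho,\cdot)$ changes sign strictly at a unique point $r_{\rm SD}(\rho)$, which is continuous and strictly increasing in $\rho$.

### Steady solutions

A *steady solution* is a solution on all of $\mathbb R$ with $w=0$, with $Kz$ and $\xi\ge0$ bounded, and with either decision allowed when $\xi(k^-)=\Delta$. A steady solution with schedule $e^\rho$ must have $r=r_{\rm SD}(\rho)$.

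**Lemma 5.** *Consider a solution of (6).*

1. *If $r\in\mathcal R$, then it has a rate in $(0,1)$.*
2. *If the runs of equal entries in a limit schedule have bounded length, then that schedule belongs to a steady solution with the same reference.*

*Proof.* For item 1, we must exclude $N_k/k\to\rho_0\in\{0,1\}$. In that case, $c^k$ tends to $c^+(\rho_0)$ along a set of slots of density one. Time averages are then given by $\langle\cdot\rangle_{\rho_0}$. Write $r=r_{\rm SD}(\rho)$ with $\rho\in(0,1)$.

If $K=0$, then $\xi(t)/t\to G(\rho_0,r)$. For $\rho_0=1$ this limit is negative, contradicting $\xi\ge0$. For $\rho_0=0$ it is positive, so eventually every slot is used, again a contradiction.

If $K>0$, then $z(t)/t\to r-\langle n\rangle_{\rho_0}$. For $\rho_0=1$ this gives $v\to-\infty$, so launches cease. For $\rho_0=0$ it gives $v\to\infty$, so eventually every slot is used. Both are contradictions.

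For item 2, let $L$ bound the run lengths. Consider a window of $2L+2$ slots on which the solution follows the limit schedule. We cannot have $v\ge\Delta$ throughout, since every slot would be used. Nor can we have $v\le0$ throughout, since no launch would follow the first idle slot.

As $x$ is bounded, $Kz$ is thus bounded on all such windows by a common constant. Since $\xi<\Delta$ at idle slots, $\xi$ is uniformly bounded from the first idle slot of the window onwards. A subsequence of the shifted solutions therefore converges to a steady solution. ∎

### Integral action excludes irrational even schedules

**Lemma 6.** *If $K>0$ and $\rho\in(0,1)$ is irrational, then no steady solution has schedule $e^\rho$.*

*Proof.* Suppose that one does. Put $\theta_k:=\{k\rho\}$ and $X(\theta,s):=r-P(c(\rho,\theta),s)$, so that $x(k+s)=X(\theta_k,s)$.

As $\theta$ increases, the $j$-th entry of $c(\rho,\theta)$ drops by one at $\theta=\{j\rho\}$ and is otherwise constant. By (b) and (c),
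$$X(\theta,s)=X(0,s)+\sum_{j\ge1}g_j(s)\,\mathbf 1[\{j\rho\}\le\theta],\qquad0<g_j(s)\le\gamma_j .$$
Let $\bar g_j:=\int_0^1g_j(s)\,ds$ and $\mu:=\sum_jj\bar g_j\in(0,\infty)$. Define
$$Z(\theta):=\sum_{j\ge1}\bar g_j\sum_{i=1}^j\{\theta-i\rho\}.$$
The function $\{\theta\}-\{\theta-j\rho\}$ has mean zero and differs from $\mathbf 1[\{j\rho\}\le\theta]$ by a constant. Hence
$$\int_0^1X(\theta,s)\,ds=r-\langle n\rangle_\rho+Z(\theta+\rho)-Z(\theta).\tag{D.1}$$
Here $r=\langle n\rangle_\rho$, so $z(k)=Z(\theta_k)+z_0$ for a constant $z_0$. It follows that $v(k+s)=V(\theta_k,s)$, where
$$V(\theta,s):=X(\theta,s)+K\Big(z_0+Z(\theta)+\int_0^sX(\theta,s')\,ds'\Big).$$

Regard $V(\cdot,s)$ as a function on the circle $\mathbb R/\mathbb Z$. Its distributional derivative is $K\mu\,d\theta$ plus atoms at the points $j\rho$, $j\ge0$. The total variation of these atoms is bounded uniformly in $s$.

By the chain rule for a Lipschitz function of a scalar function of bounded variation [15, Section 3.10], the derivative of $\sigma(V(\cdot,s))$ is $K\mu\,\mathbf 1[0<V<M]\,d\theta$ plus atoms at the same points, of no larger size. Thus $F(\theta):=\int_0^1\sigma(V(\theta,s))\,ds$ satisfies
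$$dF=f\,d\theta+\sum_{j\ge0}b_j\delta_{j\rho},\qquad 0\le f\le K\mu,\qquad\sum_j|b_j|<\infty .$$

Since $\xi$ is bounded, the time average of $\sigma(v)$ is $\rho\Delta\in(0,M)$. Lemma 4 and right-continuity in $\theta$ give $\int f>0$. The measure $dF$ has total mass zero, so $\sum_jb_j<0$.

Let $q\to\infty$ through integers with $\|q\rho\|<1/q$. By the Riemann–Lebesgue lemma and dominated convergence, the Fourier coefficients satisfy
$$2\pi\mathrm i\,q\,\hat F(q)=\hat f(q)+\sum_jb_je^{-2\pi\mathrm iqj\rho}\longrightarrow\sum_jb_j\ne0 .$$
As $|1-e^{2\pi\mathrm iq\rho}|\le2\pi/q$ for these $q$, we obtain
$$\sum_{q\ge1}\frac{|\hat F(q)|^2}{|1-e^{2\pi\mathrm iq\rho}|^2}=\infty.\tag{D.2}$$

We finish with a Fourier argument of the kind used by Petersen [16]. We have $\xi(k+1)-\xi(k)=F(\theta_k)-\Delta u_{k+1}$, and both $\xi$ and $N_k-k\rho$ are bounded. So there is $C$ such that
$$\Big|\sum_{i=0}^{l-1}\big(F(\theta+i\rho)-\rho\Delta\big)\Big|\le C$$
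for all $l\ge1$ and all $\theta=\theta_k$. By density and right-continuity, this holds for all $\theta$. Parseval's identity gives
$$\sum_{q\ge1}|\hat F(q)|^2\,\frac{|1-e^{2\pi\mathrm iql\rho}|^2}{|1-e^{2\pi\mathrm iq\rho}|^2}\le C^2\qquad(l\ge1).$$
For each $q$, the numerator of the fraction has average $2$ over $l$. Averaging and applying Fatou's lemma contradicts (D.2). ∎

### Proportional feedback opens a gap at every rational rate

**Lemma 7.** *Let $K=0$ and $\rho=p/q\in(0,1)$. There is an interval $(\rho,\rho+\delta_\rho)\subset(0,1)$ such that, for $\rho'$ in this interval, no steady solution has schedule $e^{\rho'}$.*

*Proof.* Otherwise there are such steady solutions with $\rho_i\downarrow\rho$. Their references tend to $r=r_{\rm SD}(\rho)$. Their run lengths are uniformly bounded, and hence so are their accumulators. A subsequence converges to a steady solution with reference $r$ and counter
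$$N_k=\lfloor k\rho\rfloor\quad(k\ge0),\qquad N_k=\lceil k\rho\rceil-1\quad(k<0).$$
This schedule has $u_{-q}=0$ and $u_q=1$. It launches $p$ pellets in the slots $-q,\dots,-1$, and $p$ pellets in the slots $0,\dots,q-1$.

For $k<0$, it agrees with a shift of $e^\rho$. By (7), $\int_{-q}^0\sigma(x)\,dt=p\Delta$. Therefore
$$\xi(0^-)=\xi((-q)^-)\le\Delta .$$

Next, $N_k\le\lfloor k\rho\rfloor$ for all $k$, with equality for $k\ge0$ and strict inequality at $k=-q$. At each slot $k\ge0$, the history is thus strictly larger than that of $e^\rho$. By (b), the error on $[0,q)$ is strictly smaller than the periodic error $x^\rho$ of $e^\rho$.

By Lemma 4, $0<x^\rho<M$ during part of each period. Hence
$$\int_0^q\sigma(x)\,dt<\int_0^q\sigma(x^\rho)\,dt=p\Delta .$$
It follows that $\xi(q^-)<\xi(0^-)\le\Delta$, which contradicts $u_q=1$. ∎

### Completing the proof

Suppose that $r\in\mathcal R$ is not deficient. By Lemma 5 and Proposition 2, some solution has a limit schedule $e^\rho$ with $\rho\in(0,1)$. By Lemma 5 again, $e^\rho$ belongs to a steady solution, and so $r=r_{\rm SD}(\rho)$.

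If $K>0$, Lemma 6 shows that $\rho$ is rational, which proves item 1. If $K=0$, then $\rho$ lies outside the union of the intervals of Lemma 7. This union is open and dense in $(0,1)$, and $r_{\rm SD}$ is a homeomorphism onto $\mathcal R$. This proves item 2.

For item 3, compactness and (b) allow us to choose $\delta>0$ smaller than both
$$\min_{c\in\mathcal K^+}\max_sP(c,s)-n^+(\rho)\qquad\text{and}\qquad n^-(\rho)-\max_{c\in\mathcal K^-}\min_sP(c,s).$$
A solution whose corridor lies in the stated interval has no limit history in $\mathcal K^+\cup\mathcal K^-$. By Lemma 2, it locks onto $e^\rho$. Lemma 5 then gives $r=r_{\rm SD}(\rho)$. ∎

## Appendix E. Proof of Proposition 3

**Item 1.** Suppose that a solution with $r\in\mathcal R$ has an eventually periodic schedule. By Lemma 5, the periodic pattern has a rate $\rho\in(0,1)$ and belongs to a steady solution.

If $K>0$, then $r$ is the mean density of that pattern. If $K=0$, then the mean of $\sigma(r-n)$ equals $\rho\Delta$, which determines $r$ by Lemma 4. There are countably many periodic patterns, so only countably many $r$ arise in this way.

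For any other $r\in\mathcal R$, no schedule is eventually periodic. For each $J$, some block of length $J$ is then followed infinitely often by $0$ and infinitely often by $1$. Otherwise, each entry would eventually be a function of the preceding $J$ entries, forcing eventual periodicity.

By compactness, there are limit histories $c,c'$ with $Sc=Sc'$, $c_1=1$ and $c'_1=0$. With $y:=P(Sc,1)$,
$$\overline n\ge P(c,0)=y+\alpha,\qquad\underline n\le P(c',1)=e^{-1/\tau}y .$$
This gives (9).

**Item 2.** Let $\Delta>8\alpha$, let $\rho\in[\frac14,\frac34]$ be irrational, and put $r:=\rho(\Delta+\alpha\tau)$. Consider the response to $e^\rho$ with $w=0$.

We have $P(c^+(\rho),0)-P(c^-(\rho),0)\le\alpha$, and the density decays by at most $\alpha$ within a slot. So it stays within $2\alpha$ of its mean $\rho\alpha\tau$. Consequently $0<x<\Delta$, no clipping occurs, and $r=r_{\rm SD}(\rho)$.

Start from $\xi(0)=0$ and impose the launches of $e^\rho$. Identity (D.1), which does not depend on $K$, gives
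$$\xi(k)=\Delta\theta_k+Z(\theta_k)-Z(0)=\Delta\theta_k+\sum_{i\ge1}H_i\big(\theta_k-\mathbf 1[\{i\rho\}\le\theta_k]\big),$$
where $H_i:=\sum_{j\ge i}\bar g_j=\int_{i-1}^i\alpha e^{-t/\tau}dt$.

If the indicator equals one, then $\|i\rho\|\le\theta_k$. If it equals zero, then $\|i\rho\|\le1-\theta_k$. In both cases, the term in parentheses lies between $-\theta_k/\|i\rho\|$ and $(1-\theta_k)/\|i\rho\|$. Therefore, if
$$\sum_{i\ge1}\frac{H_i}{\|i\rho\|}<\Delta,\tag{E.1}$$
then $0\le\xi(k)<\Delta$ for all $k$. This means that the imposed launches obey the rule in (6).

The numbers $H_i$ decay exponentially and do not depend on $\Delta$. For almost every $\rho$, the Borel–Cantelli lemma gives $\|i\rho\|\ge i^{-2}$ for all large $i$, so the series in (E.1) converges. For large $\Delta$, (E.1) thus holds on a set of rates of positive measure. The corresponding references $r=\rho(\Delta+\alpha\tau)$ also form a set of positive measure. ∎
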